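\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Superlinear Convergence for Chart-Restarted BFGS
via a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tian, Hu, Yao, and Li on BFGS with
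chart restarts: a chart centered near a nondegenerate minimizer is never
restarted, and its iterates reach the minimizer or converge to it
$q$-superlinearly. In suitably scaled coordinates, we add a multiple of the
objective gap to $\tr H+\tr H^{-1}$, where $H$ is the BFGS matrix. Each
iteration lowers this sum by at least a fixed multiple of the squared
relative error of the unit trial step. Stability and the superlinear rate
both follow from that inequality. No linear convergence estimate is needed,
and no convergence theorem is cited. The proof also covers Armijo
backtracking and gives a rate that is uniform in the chart center.
\end{abstract}

\noindent\textbf{Key words.} BFGS, chart restart, superlinear convergence,
Lyapunov function

\smallskip
\noindent\textbf{MSC codes.} 65K05, 90C30, 90C53

\section{Introduction}\label{sec:intro}
Let $\M$ be a Riemannian manifold, such as a Stiefel or Grassmann manifold,
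and consider the problem
\begin{equation}\label{eq:P}
 \min_{x\in\M}f(x).\tag{P}
\end{equation}
Tian, Hu, Yao, and Li~\cite{THYL} solve \eqref{eq:P} by running Euclidean
BFGS in a chart. When the coordinates reach a prescribed radius, they move
the center of the chart and discard the BFGS matrix. Their main convergence
result~\cite[Theorem 3.11]{THYL} says that these restarts cease near a
nondegenerate minimizer $x^\star$, and that the iterates then terminate at
$x^\star$ or converge $q$-superlinearly.

The difficulty is that the initial matrix need not be close to the inverse
Hessian, while the objective is convex only locally. The iterates stay near
$x^\star$ if the matrices stay bounded, but a bound on the matrices depends
on how quickly the iterates approach $x^\star$. We obtain both from one
inequality.

\subsection{Literature Review}\label{ssec:literature}
The classical analysis of BFGS with a line search has three stages. One first
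proves linear convergence, so that the errors are
summable~\cite{Powell,BN}. Summability and a matrix potential then give the
Dennis--Mor\'e condition~\cite{BDM,DM74,BN}. That condition finally gives
unit steps and the superlinear rate~\cite{DM74,DM77}; see
also~\cite[Section 6.4]{NW}. The nonasymptotic analyses
in~\cite{RN,Rodomanov,JJM} likewise begin with a linear rate.

The proof in~\cite{THYL} follows these stages after a localization. It
extends each pullback to a strongly convex function on $\R^d$ by a cutoff,
imports the linear rate of~\cite[Theorem 4.1]{JJM}, and bounds the matrices
with the trace--log-determinant potential of~\cite{BN}. A first-exit argument
transfers the bounds to the actual iterates, and the superlinear rate is
quoted from~\cite[Theorems 6.6 and 3.6]{NW} and~\cite{DM74}.

The closest self-contained local argument that we know is due to
An~\cite[Theorem 3.2]{An}. It traps the iterates by induction, allows any
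positive-definite initial matrix, and uses the fact that secant errors enter
the potential quadratically. Our proof shares these three features. An's
method, however, precedes each BFGS step by a difference-of-convex step, and
that extra step supplies the linear rate on which the argument rests.

The individual tools used below are not new. We recall the potential
$\tr H+\tr H^{-1}$ from Ritter's work on variable metric
methods~\cite{Ritter}, although we have not checked this attribution against
the original text. Up to a constant, it is the sum of the two
log-determinant divergences whose BFGS identities appear
in~\cite[Lemma 1 and (17)]{KMT}. Section 6.3 of that paper also adds an
objective-gap term to a matrix potential, using the linear rate provided by a
gradient safeguard. Acceptance of a nearly Newtonian unit step is
classical~\cite{DM77}, with quantitative forms in~\cite{Rodomanov}
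and~\cite[Lemma 6.2]{JJM}. For quadratic objectives, Guo and Lewis~\cite{GL}
exploit the fact that an unsuccessful trial step still improves the matrix.

\subsection{Contribution}\label{ssec:contribution}
We make two contributions.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item We prove \cite[Theorem 3.11]{THYL} without the linear convergence
stage, and without an extension of the objective or an auxiliary sequence.
Let $\sigma$ be the error of the unit trial point divided by the current
error. A BFGS step lowers $\tr H+\tr H^{-1}$ by a multiple of $\sigma^2$, up
to an error proportional to the objective gap. The next gap is at most a
multiple of $\sigma^2$ times the current one. Near $x^\star$, the decrease at
each step therefore pays for the error at the next
(Proposition~\ref{prop:lyapunov}). Only calculus and matrix algebra are used.
\item The same argument proves more (Theorem~\ref{thm:main}). Accepted steps
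need only be bounded and monotone, provided that an admissible unit step is
always taken. The number of non-unit steps and the sum of the ratios of
successive objective gaps are bounded uniformly in the chart center.
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} describes the
method and contains the proof, and Section~\ref{sec:conclusion} gives a
summary.

\section{Preliminaries}\label{sec:prelim}
We write $d\ge1$ for the dimension of $\M$, and $\norm{\cdot}$ for the
Euclidean vector norm and the spectral matrix norm. For a symmetric matrix
$H\succ0$, put
\[
 \Phi(H)=\tr H+\tr H^{-1},\qquad\text{so that}\qquad
 \Phi(H)\ge\max\{2,\norm H\}.
\]

\subsection{Centered coordinates}
Each center $x\in\M$ comes with a $C^2$ diffeomorphism $G_x$ from an open
neighborhood of $0\in\R^d$ onto an open subset of $\M$, with $G_x(0)=x$. The
pullback of the objective is $h_x=f\circ G_x$. The charts in~\cite{THYL}
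are almost global, but the local theory does not use that property.

\subsection{Nearly quadratic functions}
Let $\phi$ be $C^2$ on a closed ball $\B$ centered at $0$, and suppose that
\begin{equation}\label{eq:near}
 \phi(0)=0,\qquad\nabla\phi(0)=0,\qquad
 \norm{\nabla^2\phi-I}\le\varepsilon\le\tfrac12\quad\text{on }\B.
\end{equation}
Integration along segments gives, for $w,w'\in\B$,
\begin{equation}\label{eq:taylor}
 \norm{\nabla\phi(w)-\nabla\phi(w')-(w-w')}\le\varepsilon\norm{w-w'},
 \qquad
 \bigl|\phi(w)-\tfrac12\norm w^2\bigr|\le\tfrac\varepsilon2\norm w^2.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
 \tfrac12\norm w\le\norm{\nabla\phi(w)}\le2\norm w,\qquad
 \tfrac14\norm w^2\le\phi(w)\le\norm w^2.
\end{equation}

\section{Algorithm and convergence analysis}\label{sec:alg}
We put the pullbacks into a common normal form and recall the method
of~\cite{THYL}. Two one-step estimates then lead to the Lyapunov inequality
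and to the theorem.

\subsection{The pullback near a minimizer}\label{ssec:pullback}
\begin{assumption}\label{ass:local}
The following hold at a point $x^\star\in\M$.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item The map $(x,y)\mapsto G_x(y)$ is $C^2$ near $(x^\star,0)$.
\item The function $f$ is $C^2$ near $x^\star$, with $\grad f(x^\star)=0$
and $\Hess f(x^\star)\succ0$.
\item There are $r_0,L_0>0$ such that $\nabla^2h_x$ is $L_0$-Lipschitz on
$\{\norm y\le2r_0\}$ for all $x$ near $x^\star$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:assumptions}
Parts (2) and (3) are Assumption 2 of~\cite{THYL}. Part (1) follows from
Assumption 1 there whenever $x^\star$ lies in the initial sublevel set $S$.
If $x^\star\notin S$, then \cite[Theorem 3.11]{THYL} is vacuous, because the
closed set $S$ contains every center. We do not need $S$ to be compact.
\end{remark}

\begin{lemma}[Normal form]\label{lem:normal}
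Under Assumption~\ref{ass:local}, there are constants $\mu,\Lambda,r,L>0$, a
neighborhood $U$ of $x^\star$, and a continuous map $x\mapsto y_x^\star$ on
$U$ with $G_x(y_x^\star)=x^\star$ and $y_{x^\star}^\star=0$, such that the
following holds for $x\in U$. The matrix $Q_x=\nabla^2h_x(y_x^\star)$
satisfies $\mu I\preceq Q_x\preceq\Lambda I$, and the function
$\phi(w)=h_x(y_x^\star+Q_x^{-1/2}w)-f(x^\star)$ satisfies
\begin{equation}\label{eq:normal}
 \phi(0)=0,\qquad\nabla\phi(0)=0,\qquad
 \norm{\nabla^2\phi(w)-I}\le L\norm w\quad\text{for }\norm w\le r.
\end{equation}
\end{lemma}
\begin{proof}
Since $J=DG_{x^\star}(0)$ is invertible, the implicit function theorem
applied to $G_x(y)=x^\star$ gives $y_x^\star$. As $x^\star$ is stationary,
the chain rule yields $\nabla h_x(y_x^\star)=0$ and
$v^\top Q_{x^\star}v=\Hess f(x^\star)[Jv,Jv]$. Thus $Q_{x^\star}\succ0$. By
continuity, we may shrink $U$ so that $\mu I\preceq Q_x\preceq\Lambda I$ and
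$\norm{y_x^\star}\le r_0$ on $U$. Then \eqref{eq:normal} holds with
$r=\mu^{1/2}r_0$ and $L=\mu^{-3/2}L_0$.
\end{proof}

\subsection{BFGS with chart restarts}\label{ssec:method}
A BFGS step for a function $h$ starts from a point $y$ with
$g=\nabla h(y)\ne0$ and a matrix $H\succ0$. It computes
\begin{equation}\label{eq:bfgs}
\begin{gathered}
 p=-Hg,\qquad s=\alpha p,\qquad y_+=y+s,\qquad z=\nabla h(y_+)-g,\\
 H_+=\Bigl(I-\frac{sz^\top}{s^\top z}\Bigr)H
     \Bigl(I-\frac{zs^\top}{s^\top z}\Bigr)+\frac{ss^\top}{s^\top z}.
\end{gathered}
\end{equation}
Fix $0<c_1<1/2$, $c_1<c_2<1$, and $\bar\alpha\ge1$. We require that the line
search return a step length with two properties.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em,itemsep=2pt]
\item\label{L1} $0<\alpha\le\bar\alpha$ and $h(y_+)\le h(y)$.
\item\label{L2} $\alpha=1$ whenever $h(y+p)\le h(y)+c_1g^\top p$ and
$|\nabla h(y+p)^\top p|\le c_2|g^\top p|$.
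\end{enumerate}
The analysis in~\cite{THYL} assumes a successful Armijo--Wolfe search with
$\alpha\le\bar\alpha$ that takes the unit step whenever it is admissible.
Such a search has both properties, with either the weak or the strong
curvature condition.

The infinite-horizon, full-memory method of~\cite{THYL} works as follows in
the chart centered at $x$. It iterates \eqref{eq:bfgs} for $h_x$ from
$y_0=0$ and $H_0=\gamma I$, where $\gamma$ lies in a fixed interval
$[\underline\gamma,\bar\gamma]\subset(0,\infty)$. It terminates only at a
zero gradient. It changes the chart only by a \emph{radius restart}, which
occurs if $\norm{y_j}\ge R$ at a scheduled check. We also allow the cautious
rule of~\cite{LF}: for a fixed $c>0$, the matrix is left unchanged unless
\begin{equation}\label{eq:cautious}
 s^\top z\ge c\,\norm g\,\norm s^2.
\end{equation}

We use the standard affine invariance of BFGS. The substitution
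\begin{equation}\label{eq:scaling}
\begin{gathered}
 w=Q_x^{1/2}(y-y_x^\star),\qquad H\mapsto Q_x^{1/2}HQ_x^{1/2},\\
 (p,s)\mapsto(Q_x^{1/2}p,Q_x^{1/2}s),\qquad
 (g,z)\mapsto(Q_x^{-1/2}g,Q_x^{-1/2}z)
\end{gathered}
\end{equation}
preserves $s^\top z$, the formulas \eqref{eq:bfgs}, and conditions
\ref{L1}--\ref{L2}. It turns a BFGS run for $h_x$ into a BFGS run for the
function $\phi$ of Lemma~\ref{lem:normal}.

\subsection{Convergence Analysis}\label{ssec:analysis}
In normal form, the Newton direction is close to $-g$. The first lemma shows
that a direction far from $-g$ lowers $\Phi$, whatever the step length.

\begin{lemma}[Trace inequality]\label{lem:trace}
If a step \eqref{eq:bfgs} with $\alpha>0$ satisfies
$\norm{z-s}\le\varepsilon\norm s$ for some $\varepsilon\le1/2$, then
$s^\top z\ge\frac12\norm s^2$, $H_+\succ0$, and
\[
 \Phi(H_+)\le(1+5\varepsilon^2)\,\Phi(H)-\frac{\norm{g+p}^2}{g^\top Hg}.
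\]
\end{lemma}
\begin{proof}
Put $u=s/\norm s$, $v=z/\norm s$, $t=u^\top v$, $B=H^{-1}$, and
$b=u^\top Bu$. Then $\norm{v-u}\le\varepsilon$ and $t\ge1/2$. The update and
its usual inverse are
\[
 H_+=\Bigl(I-\frac{uv^\top}t\Bigr)H\Bigl(I-\frac{vu^\top}t\Bigr)
     +\frac{uu^\top}t,\qquad
 H_+^{-1}=B-\frac{Buu^\top B}b+\frac{vv^\top}t,
\]
as multiplication confirms. Being positive semidefinite and invertible, $H_+$
is positive definite. Taking traces and completing two squares, we obtain
\begin{align*}
 \Phi(H_+)-\Phi(H)
 &=\frac{v^\top Hv}{t^2}-\frac{2u^\top Hv}t+\frac{1+\norm v^2}t
   -\frac{\norm{Bu}^2}b\\
 &=\frac{(v-tu)^\top H(v-tu)}{t^2}+\frac{\norm{v-u}^2}t
   -\Bigl[\frac{\norm{Bu}^2}b+u^\top Hu-2\Bigr].
\end{align*}
Since $tu$ is the orthogonal projection of $v$ onto $\R u$, we have
$\norm{v-tu}\le\varepsilon$. The first two terms therefore sum to at most
$(4\norm H+2)\varepsilon^2\le5\varepsilon^2\Phi(H)$. By Cauchy--Schwarz,
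$u^\top Hu\ge1/b$, so the bracket is at least $\norm{Bu-u}^2/b$. This equals
$\norm{g+p}^2/(g^\top Hg)$, because $u=p/\norm p$ and $Bu=-g/\norm p$.
\end{proof}

The second lemma bounds the next objective gap by the error of the unit trial
point, whether or not that point is accepted. Set
\[
 \beta=\tfrac15\min\{\tfrac12-c_1,\;c_2\}\in(0,\tfrac1{10}).
\]

\begin{lemma}[The unit trial step]\label{lem:unit}
Let \eqref{eq:near} hold with $\varepsilon\le\beta$. Suppose that $w\ne0$,
that $w,w+p\in\B$, and that $w_+=w+\alpha p$ satisfies \ref{L1}--\ref{L2} for
$\phi$. Put $\sigma=\norm{w+p}/\norm w$. If $\sigma<\beta$, then $\alpha=1$.
In all cases,
\begin{equation}\label{eq:gap}
 \phi(w_+)\le(\sigma/\beta)^2\,\phi(w).
\end{equation}
\end{lemma}
\begin{proof}
If $\sigma\ge\beta$, then \eqref{eq:gap} follows from \ref{L1}. Let
$\sigma<\beta$, and write $e=\norm w$ and $g=\nabla\phi(w)$. Both $g$ and
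$-p$ lie within $\beta e$ of $w$, so $|g^\top p+e^2|\le3\beta e^2$. By
\eqref{eq:taylor},
\[
 \phi(w)\ge(\tfrac12-\beta)e^2,\qquad
 \phi(w+p)\le\beta e^2,\qquad
 |\nabla\phi(w+p)^\top p|\le\beta(1+\beta)^2e^2\le2\beta e^2.
\]
The two inequalities in \ref{L2} thus hold with margins at least
$(\frac12-c_1-5\beta)e^2\ge0$ and $(c_2-5\beta)e^2\ge0$. Hence $\alpha=1$,
and \eqref{eq:crude} gives $\phi(w_+)\le4\sigma^2\phi(w)$, which implies
\eqref{eq:gap}.
\end{proof}

Adding the two estimates produces the Lyapunov function.

\begin{proposition}[Stability and square-summable trial errors]\label{prop:lyapunov}
Let $\phi$ be $C^2$ on $\{\norm w\le r\}$ and satisfy \eqref{eq:normal}.
For $M\ge1$, set
\[
 N=1+2\bar\alpha M,\qquad
 \delta=\min\Bigl\{\frac r{2N},\;\frac\beta{40MLN}\Bigr\}.
\]
Consider a finite or infinite BFGS run $(w_j,H_j)$ for $\phi$ that obeys
\ref{L1}--\ref{L2}, with $\norm{w_0}\le\delta$ and $\Phi(H_0)\le M-1$.
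Then every step has $s_j^\top z_j\ge\frac12\norm{s_j}^2$, every iterate has
$\norm{w_j}\le2\norm{w_0}$, and
\begin{equation}\label{eq:sum}
 \sum_j\sigma_j^2\le16M^2,\qquad
 \sigma_j=\frac{\norm{w_j+p_j}}{\norm{w_j}}.
\end{equation}
\end{proposition}
\begin{proof}
Let $K=24ML^2N^2$ and
\[
 V(w,H)=\Phi(H)+K\phi(w).
\]
Consider one step from a pair with $0<\norm w\le2\delta$ and $\Phi(H)\le M$.
On the ball $\B$ of radius $N\norm w\le r$, condition \eqref{eq:near} holds
with $\varepsilon=LN\norm w\le\beta$. By \eqref{eq:crude} and the choice of
constants,
\begin{equation}\label{eq:small}
 6M\varepsilon^2\le K\phi(w)\le4K\delta^2\le\frac{\beta^2}{16M}.
\end{equation}
Since $\norm p\le M\norm g\le2M\norm w$, the ball $\B$ contains $w+p$ and
$w_+$. Thus $\norm{z-s}\le\varepsilon\norm s$ by \eqref{eq:taylor}, and both
lemmas apply.

From $w+p=(w-g)+(g+p)$ and $g^\top Hg\le4M\norm w^2$, we get
\[
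 \sigma^2\le2\varepsilon^2+8M\,\frac{\norm{g+p}^2}{g^\top Hg}.
\]
Lemmas~\ref{lem:trace} and~\ref{lem:unit}, together with \eqref{eq:small},
now give
\begin{align*}
 \Phi(H_+)&\le\Phi(H)+6M\varepsilon^2-\frac{\sigma^2}{8M}
           \le V(w,H)-\frac{\sigma^2}{8M},\\
 K\phi(w_+)&\le\frac{\sigma^2}{\beta^2}\,K\phi(w)\le\frac{\sigma^2}{16M}.
\end{align*}
Their sum is
\begin{equation}\label{eq:lyapunov}
 V(w_+,H_+)\le V(w,H)-\frac{\sigma^2}{16M}.
\end{equation}

We claim that $V(w_j,H_j)\le M$ and $\norm{w_j}\le2\norm{w_0}$ for all $j$.
This holds for $j=0$, since $K\phi(w_0)\le1$. If it holds for $j$, then
$\phi(w_j)\ge0$ and $\Phi(H_j)\le M$, so \eqref{eq:lyapunov} gives
$V(w_{j+1},H_{j+1})\le M$. As $w_{j+1}$ lies in the ball $\B$ of step $j$,
\eqref{eq:crude} and \ref{L1} also give
\[
 \norm{w_{j+1}}^2\le4\phi(w_{j+1})\le4\phi(w_0)\le4\norm{w_0}^2.
\]
This proves the claim. Lemma~\ref{lem:trace} therefore bounds $s_j^\top z_j$
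at every step. Since $V\ge0$ along the run, summing \eqref{eq:lyapunov}
yields \eqref{eq:sum}.
\end{proof}

It remains to return to the manifold. By Remark~\ref{rem:assumptions} and
Section~\ref{ssec:method}, parts (i) and (ii) below contain
\cite[Theorem 3.11]{THYL}.

\begin{theorem}[Absence of restarts and superlinear convergence]\label{thm:main}
Let Assumption~\ref{ass:local} hold and let $R>0$. There are a neighborhood
$U_0$ of $x^\star$ and a constant $C$ such that, in every chart centered at
a point $x\in U_0$, the method of Section~\ref{ssec:method} has the following
properties, with or without the cautious rule.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item All iterates satisfy $\norm{y_j}<R$, so no radius restart occurs.
\item The points $x_j=G_x(y_j)$ either terminate at $x^\star$, or converge to
$x^\star$ with
\[
 \frac{\dist(x_{j+1},x^\star)}{\dist(x_j,x^\star)}\longrightarrow0.
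\]
\item At most $C$ steps have $\alpha_j\ne1$, and
$\displaystyle\sum_j\frac{f(x_{j+1})-f(x^\star)}{f(x_j)-f(x^\star)}\le C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the data of Lemma~\ref{lem:normal} and set
$M=1+d\bigl(\bar\gamma\Lambda+1/(\underline\gamma\mu)\bigr)$. Let $\delta$ be
as in Proposition~\ref{prop:lyapunov}, and choose $U_0\subseteq U$ so that,
for $x\in U_0$,
\begin{equation}\label{eq:U0}
 \sqrt\Lambda\,\norm{y_x^\star}\le\delta,\qquad
 \bigl(1+2\sqrt{\Lambda/\mu}\bigr)\norm{y_x^\star}<R,\qquad
 8c\Lambda\norm{y_x^\star}\le\mu.
\end{equation}
The last condition is needed only for the cautious rule. After the
substitution \eqref{eq:scaling}, the initial point satisfies
$\norm{w_0}\le\sqrt\Lambda\norm{y_x^\star}\le\delta$, and the initial matrix
$\gamma Q_x$ satisfies $\Phi(\gamma Q_x)\le M-1$.

If no update has been skipped before step $j$, then
Proposition~\ref{prop:lyapunov} applies to the run through step $j$. In the
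original coordinates, it gives
\[
 s_j^\top z_j\ge\tfrac\mu2\norm{s_j}^2,\qquad
 \norm{g_j}\le2\sqrt\Lambda\,\norm{w_j}\le4\Lambda\norm{y_x^\star}.
\]
By \eqref{eq:U0}, step $j$ passes the test \eqref{eq:cautious}. Hence no
update is ever skipped, and the proposition applies to the entire run. Part
(i) follows from
$\norm{y_j}\le\norm{y_x^\star}+2\mu^{-1/2}\norm{w_0}<R$.

If the run terminates, then $\nabla\phi(w_j)=0$, so $w_j=0$ by
\eqref{eq:crude} and $x_j=x^\star$. Otherwise $\sigma_j\to0$ by
\eqref{eq:sum}. For large $j$, Lemma~\ref{lem:unit} then gives $\alpha_j=1$,
and so $\norm{w_{j+1}}=\sigma_j\norm{w_j}$. Thus $w_j\to0$
$q$-superlinearly. The map $w\mapsto G_x(y_x^\star+Q_x^{-1/2}w)$ is a local
diffeomorphism sending $0$ to $x^\star$, so $\dist(x_j,x^\star)/\norm{w_j}$
eventually lies between two positive constants. This proves (ii).

Finally, a non-unit step has $\sigma_j\ge\beta$, and the $j$th ratio in (iii)
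is at most $(\sigma_j/\beta)^2$ by \eqref{eq:gap}. Part (iii) follows from
\eqref{eq:sum} with $C=16M^2/\beta^2$.
\end{proof}

\begin{remark}
By the arithmetic--geometric mean inequality, used as in~\cite{RN}, part
(iii) gives
\[
 f(x_j)-f(x^\star)\le(C/j)^j\bigl(f(x)-f(x^\star)\bigr),\qquad j\ge1,
\]
uniformly for $x\in U_0$. Rates of this form are known for strongly convex
Euclidean problems~\cite{RN,Rodomanov,JJM}. We have not tried to match their
constants.
\end{remark}

\begin{remark}
A Wolfe step with $\alpha\le\bar\alpha$ need not exist: for $h(y)=y^2/2$ and
$H=\gamma$, the curvature condition forces $\alpha\gamma\ge1-c_2$. Its
existence is a hypothesis in~\cite{THYL}. Armijo backtracking from $\alpha=1$
always succeeds along a descent direction and satisfies \ref{L1}--\ref{L2}
with $\bar\alpha=1$. For that search, Theorem~\ref{thm:main} needs no such
hypothesis.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
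The local theory of chart-restarted BFGS follows from the one-step inequality
\eqref{eq:lyapunov}. Monotonicity of $V$ bounds the matrices, which keeps the
iterates near the minimizer and rules out further restarts. The decrements of
$V$ are summable, which forces unit steps and the superlinear rate. As
in~\cite{THYL}, the result concerns full-memory BFGS and makes no claim about
the limited-memory variant.

\begin{thebibliography}{99}
\small
\bibitem{An} N. T. An, \emph{Secant acceleration of DC iterations},
arXiv:2612.00895.

\bibitem{BDM} C. G. Broyden, J. E. Dennis, Jr., and J. J. Mor\'e,
\emph{On the local and superlinear convergence of quasi-Newton methods},
J. Inst. Math. Appl., 12 (1973), pp.~223--245.

\bibitem{BN} R. H. Byrd and J. Nocedal, \emph{A tool for the analysis of
quasi-Newton methods with application to unconstrained minimization},
SIAM J. Numer. Anal., 26 (1989), pp.~727--739.

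\bibitem{DM74} J. E. Dennis, Jr., and J. J. Mor\'e, \emph{A characterization
of superlinear convergence and its application to quasi-Newton methods},
Math. Comp., 28 (1974), pp.~549--560.

\bibitem{DM77} J. E. Dennis, Jr., and J. J. Mor\'e, \emph{Quasi-Newton
methods, motivation and theory}, SIAM Rev., 19 (1977), pp.~46--89.

\bibitem{GL} J. Guo and A. S. Lewis, \emph{Rescaling nonsmooth optimization
using BFGS and Shor updates}, arXiv:1802.06453.

\bibitem{JJM} Q. Jin, R. Jiang, and A. Mokhtari, \emph{Non-asymptotic global
convergence analysis of BFGS with the Armijo--Wolfe line search},
arXiv:2404.16731.

\bibitem{KMT} J. Kumada, N. Marumo, and A. Takeda, \emph{Optimal curvature
pairs for BFGS: Global superlinear and doubly exponential convergence},
arXiv:2612.45875.

\bibitem{LF} D.-H. Li and M. Fukushima, \emph{On the global convergence of
the BFGS method for nonconvex unconstrained optimization problems},
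SIAM J. Optim., 11 (2001), pp.~1054--1064.

\bibitem{NW} J. Nocedal and S. J. Wright, \emph{Numerical Optimization},
2nd ed., Springer, New York, 2006.

\bibitem{Powell} M. J. D. Powell, \emph{Some global convergence properties of
a variable metric algorithm for minimization without exact line searches},
in Nonlinear Programming, SIAM--AMS Proc. 9, AMS, Providence, RI, 1976,
pp.~53--72.

\bibitem{Ritter} K. Ritter, \emph{Global and superlinear convergence of a
class of variable metric methods}, MRC Technical Summary Report 1945,
University of Wisconsin--Madison, 1979.

\bibitem{Rodomanov} A. Rodomanov, \emph{Global complexity analysis of BFGS},
arXiv:2404.15051.

\bibitem{RN} A. Rodomanov and Y. Nesterov, \emph{Rates of superlinear
convergence for classical quasi-Newton methods}, Math. Program., 194 (2022),
pp.~159--190.

\bibitem{THYL} Z. Tian, J. Hu, Z. Yao, and B. Li, \emph{A Euclidean
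quasi-Newton method for matrix-manifold optimization via almost-global
coordinates}, arXiv:2611.24101.
\end{thebibliography}
\end{document}
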